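\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}
\title{Integer Lossless Coding with a Convex Penalty on the Maximum Length: Expected Linear Time for Sorted Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs $D$-ary prefix codes with integer codeword lengths that exactly minimize the average length plus any nondecreasing convex function of the maximum length. For $n$ sorted real probabilities, the construction is a randomized algorithm that is always correct and takes $O(n)$ expected time, with arithmetic and evaluations of the penalty at unit cost. The criterion contains the convex combination of maximum and average length, which Charalambous, Charalambous and Rezaei minimized over real-valued lengths. It also contains length-limited Huffman coding, where the best published bound for a general limit $L$ is the deterministic $O(n\log(L+1))$ of Chi and Lian. The least maximum length under a budget on the average length is found in the same expected time.
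\end{abstract}

\section{Introduction}
Prefix codes that balance the maximum against the average codeword length have been studied with real-valued lengths and with integer lengths. For real-valued lengths, Charalambous, Charalambous and Rezaei \cite{CCR} minimize a convex combination of the two by merging the smallest probabilities to a common weight. The longer version \cite{CCR2} shows that this takes linear time, extends it to a hard limit on the maximum length, and leaves integer lengths open.

For integer lengths and $n$ sorted probabilities, the average alone is minimized in $O(n)$ time \cite{Huf,vL}. Under a limit $L$, the package-merge algorithm takes $O(nL)$ time \cite{LH,Baer}. Parametric search gives $O(n\sqrt{L\log n}+n\log n)$ \cite{AST} and $n2^{O(\sqrt{\log L\log\log n})}$ \cite{Sch}, and Chi and Lian \cite{CL} recently obtained $O(n\log(L+1))$ for binary codes. Linear time is known when $L$ is within an additive constant of $\log_2 n$ \cite{TM} or of the height of the Huffman tree \cite{LM}. Raising the small probabilities and then running Huffman's algorithm gives an approximation \cite{ML}.

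Here the integer problem is solved exactly, for sorted probabilities and every nondecreasing convex penalty on the maximum length, in expected linear time. Thus, with randomization, an optimal integer code takes the same order of time as the real-valued solution of \cite{CCR}.

\subsection{Objectives and Related Problems}
A source has $n\ge2$ probabilities, given in the order $0\le p_1\le\dots\le p_n$. For an alphabet size $D\ge 2$, a \emph{code} is a vector $\mathbf l$ of $n$ positive integers with $\sum_i D^{-l_i}\le1$. These are exactly the length vectors of $D$-ary prefix codes. The maximum length of a code is at least $L_0=\lceil\log_D n\rceil$.

\begin{problem}\label{P1}
Let $\varphi:\{L_0,L_0+1,\dots\}\to\mathbb R\cup\{+\infty\}$ be nondecreasing and convex, with $\varphi(L_0)$ finite. Find a code minimizing the pay-off
\[
\mathbb L_\varphi(\mathbf l,\mathbf p)=\varphi\big(\max_i l_i\big)+\sum_i p_il_i .
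\]
\end{problem}

The choice $\varphi(k)=\lambda k$ with $\lambda=\alpha/(1-\alpha)$, $0\le\alpha<1$, gives a multiple of the pay-off $\alpha\max_i l_i+(1-\alpha)\sum_i p_il_i$ of \cite{CCR}. For $\alpha=1$ a fixed-length code is optimal. The choice $\varphi(k)=0$ for $k\le L$ and $\varphi(k)=+\infty$ for $k>L$ gives length-limited Huffman coding. The second problem reverses the roles of the two lengths.

\begin{problem}\label{P2}
Given a real number $B$, find a code of least maximum length subject to $\sum_i p_il_i\le B$, or report that no code meets the budget.
\end{problem}

Time is measured on a real RAM. An arithmetic operation, a comparison, an evaluation of $\varphi$ and a uniform random choice from a list each cost one unit. No real number is rounded, and nothing is assumed about the precision or the ratios of the probabilities. In this model, Theorems~\ref{T3} and~\ref{T4} solve both problems in $O(n)$ expected time, with a constant independent of $D$, $\varphi$ and $B$. The expectation is over the algorithm's own choices. The order $n$ is optimal, since $n$ lengths are returned.

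For linear $\varphi$, a deterministic linear bound already follows from the known Lemmas~\ref{Lcode} and~\ref{Lknown} below. The difficulty for a general $\varphi$, and in particular for a hard limit, is to find a suitable price $\lambda$ per unit of maximum length. Section~\ref{S2} shows that the optimal maximum length at price $\lambda$ is given, up to an additive constant, by a graph with at most two edges leaving each vertex, together with the merging rule of \cite{CCR}. Section~\ref{S3} searches for the price in this graph, which shrinks as the search proceeds. Section~\ref{S4} removes the additive error.

\section{Optimal Maximum Length and the Merging Rule}\label{S2}
The goal of this section is a cheap estimate of the optimal maximum length at each price. We first recall how codes are represented by paths.

If $n\le D$, all lengths can be $1$, so let $n>D$. Add at most $D-2$ symbols of probability zero so that
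\[
n=(D-1)m+1
\]
for an integer $m$. This changes neither problem. Indeed, before the addition, a code of maximum length $L$ has slack $D^L-\sum_iD^{L-l_i}\equiv1-n\pmod{D-1}$, so the new symbols fit at length $L$. Note that $L_0\le m<n$.

Put $p_i=2n$ for $i>n$ and $S(s)=p_1+\dots+p_s$. Then $S$ is convex. Let $G$ be the graph on $\{0,\dots,m\}$ with an edge $j\to i$ of cost
\[
c(j,i)=S(Dj-i)
\]
for every $i<j$. A path $P$ has vertices $P_0>P_1>\cdots$ and $|P|$ edges. For $1\le k\le m$, let $f(k)$ be the least cost of a $k$-edge path from $m$ to $0$. For any sequence $v_0,\dots,v_k$ with $v_k=0$, the numbers $s_d=Dv_{d-1}-v_d$ satisfy
\begin{equation}\label{tel}
\sum_{d=1}^k s_dD^{-d}=v_0 .
\end{equation}
The next lemma goes back to \cite{LP,GZ}.

\begin{lemma}\label{Lcode}
1. A $k$-edge path from $m$ to $0$ of cost below $2n$ yields, in $O(n)$ time, a code of maximum length at most $k$ whose average length is that cost.\\
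2. For every code $\mathbf l$ there is a $k$ with $L_0\le k\le\min(m,\max_il_i)$ and $f(k)\le\sum_ip_il_i$.\\
In particular, $f(L_0)\le L_0$, and $f(k)\ge2n$ for $k<L_0$.
\end{lemma}

\begin{proof}
1. Let the path be $v_0,\dots,v_k$. The bound on its cost gives $s_d\le n$ for all $d$. Put $l_i=\#\{d:s_d\ge i\}$. Then $\sum_ip_il_i=\sum_dS(s_d)$ and $D^{-l_i}\le1-(D-1)\sum_{d:s_d\ge i}D^{-d}$. By \eqref{tel}, the Kraft sum is at most $n-(D-1)m=1$.

2. The slack is a multiple of $D-1$, so a longest codeword can be shortened as long as the slack is positive. After doing so, sort the lengths so that $l_1\ge\dots\ge l_n$. The result is a full $D$-ary tree with $m$ internal nodes. Let $k$ be its height and $v_d$ its number of internal nodes of depth at least $d$. It has $Dv_{d-1}-v_d$ leaves of depth at least $d$, so its average length is the cost of the path $v_0,\dots,v_k$.
\end{proof}

Call a subgraph $\Gamma$ of $G$ a \emph{band} if the successors of each $j\ge1$ form a nonempty interval of integers whose two ends are nondecreasing in $j$. The graph $G$ is itself a band. The next two lemmas are standard for Monge graphs \cite{AST,Wan}; we need them for bands.

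\begin{lemma}\label{Lex}
Let $P,Q$ be paths in a band $\Gamma$. Suppose that $P_s\ge Q_{s+d}$ and $P_t\le Q_{t+d}$, where $d\ge0$ and $s<t$. Then for some $i$ with $s<i\le t$,
\[
(P_0,\dots,P_{i-1},Q_{i+d},\dots)\quad\text{and}\quad(Q_0,\dots,Q_{i+d-1},P_i,\dots)
\]
are paths in $\Gamma$ whose total cost is at most that of $P$ and $Q$.
\end{lemma}

\begin{proof}
Take the least $i>s$ with $P_i\le Q_{i+d}$. Then $P_{i-1}\ge Q_{i+d-1}>Q_{i+d}\ge P_i$, so both new edges belong to the band. Their two arguments of $S$ lie between the two old arguments and have the same sum. Convexity of $S$ gives the claim.
\end{proof}

For $\lambda\ge0$, the \emph{$\lambda$-cost} of $P$ is its cost plus $\lambda|P|$. A path is \emph{$\lambda$-optimal} in $\Gamma$ if it has the least $\lambda$-cost between its endpoints. Consider the $\lambda$-optimal paths from $j$ to $0$. Let $F^\Gamma_\lambda(j)$ be their $\lambda$-cost, $K^\Gamma_\lambda(j)$ their least number of edges, and $\pi^\Gamma_\lambda(j)$ their least second vertex. As a function of $\lambda$, $F^\Gamma_\lambda(j)$ is concave and piecewise linear, with right derivative $K^\Gamma_\lambda(j)$.

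A price $\lambda>0$ is \emph{generic} if paths of $G$ with different numbers of edges have different $\lambda$-costs. All but finitely many prices are generic.

\begin{lemma}\label{Lmon}
In every band, $K_\lambda(j-1)\le K_\lambda(j)\le K_\lambda(j-1)+1$. Hence $F_\lambda(j)-F_\lambda(j-1)$ is continuous in $\lambda$, with slopes in $\{0,1\}$. Also, $\pi_\lambda(j)$ is nondecreasing in $j$.
\end{lemma}

\begin{proof}
Let $P$ and $Q$ attain $K_\lambda(j)$ and $K_\lambda(j-1)$. If $|Q|>|P|$, apply Lemma~\ref{Lex} with $d=s=0$ and $t=|P|$. Both new paths are $\lambda$-optimal, and the one from $j-1$ has $|P|$ edges, a contradiction. Thus $K_\lambda$ is nondecreasing, and $K_\lambda(j)=1+K_\lambda(P_1)\le1+K_\lambda(j-1)$.

If $j>j'$ and $\pi_\lambda(j)<\pi_\lambda(j')$, the same exchange with $t=1$ gives an optimal path from $j'$ with second vertex $\pi_\lambda(j)$, again a contradiction.
\end{proof}

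The following facts hold in every complete acyclic graph with Monge edge costs, and so in $G$. They are stated in \cite[Lemmas 3.3--3.5 and 4.5]{CL} and rest on \cite{BLP,Wil,Wan,SMAWK}.

\begin{lemma}\label{Lknown}
1. The function $f$ is convex.\\
2. Given $\lambda$, the interval $I(\lambda)$ of minimizers of $f(k)+\lambda k$ can be found in $O(m)$ time. So can a cheapest $k$-edge path from $m$ to $0$, for any given $k\in I(\lambda)$.\\
3. From a cheapest $k$-edge path, a cheapest path with $k-1$ or $k+1$ edges can be found in $O(m)$ time, provided this number lies in $[1,m]$.
\end{lemma}

We now define the sparse graph. Run Huffman's algorithm on the infinite sequence of \emph{leaves} $p_1,p_2,\dots$, as follows. Step $s$ removes a lightest available item, whose weight is called $y_s$. After step $Dj$, \emph{package} $j$ becomes available, with weight
\[
q_j=y_{Dj-D+1}+\dots+y_{Dj}.
\]
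Ties go to leaves, and then to the lower index. Since $q_j\ge y_{Dj}$, both $y$ and $q$ are nondecreasing, and every leaf or package outside the first $s$ items weighs at least $y_s$. Let $\nu(s)$ be the number of packages among the first $s$ items. For $0\le j\le m$ put
\[
h(j)=\nu(Dj),\qquad g(j)=\max\{\nu(Dj+1)-1,\,0\},\qquad \tau_j=y_{Dj+2}-y_2 .
\]
All three sequences are nondecreasing, and they are computed in $O(n)$ time with two queues \cite{vL}. For $j\ge1$ we have $h(j)-1\le g(j)\le h(j)<j$. Let $H$ be the band with the edges $j\to h(j)$ and $j\to g(j)$.

Optimal paths of $G$ need not lie in $H$. The next lemma shows that one of them does once the price is capped at each vertex. The reason is that no package then overtakes the next one. A related stability of ranks in Huffman's list is used for dynamic coding in \cite{SS}.

\begin{lemma}\label{Lcap}
Fix $\lambda\ge0$ and add the charge $\mu_j=\min(\lambda,\tau_j)$ to each edge leaving $j$. Let $U(j)$ be the least charged cost of a path from $j$ to $0$ in $G$. For $1\le j\le m$, a path in $H$ attains $U(j)$, and
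\[
q_j\le U(j)-U(j-1)\le q_{j+1}.
\]
\end{lemma}

\begin{proof}
Use induction on $j$. Put $e_i=U(i)-U(i-1)$ for $1\le i<j$, and $e_i=q_i$ for $i\ge j$. Then $q_i\le e_i\le q_{i+1}$ for all $i$, so $e$ is nondecreasing. Let $z_s$ be the $s$th smallest term of the sequences $p$ and $e$ taken together. Replacing each $q_i$ by $q_{i+1}$ amounts to deleting one item, so
\[
y_s\le z_s\le y_{s+1}.
\]
For $1\le r\le j$, consider $\Phi(i)=e_1+\dots+e_i+S(Dr-i)$ on $0\le i\le Dr$. Its minimum is $z_1+\dots+z_{Dr}$, and $\Phi(i)-\Phi(i-1)=e_i-p_{Dr-i+1}$.

If $1\le i\le g(r)$, the first $Dr+1$ items include package $i+1$ and exclude leaf $Dr-i+1$. Then $e_i\le q_{i+1}\le p_{Dr-i+1}$. If $i>h(r)$, the first $Dr$ items include that leaf and exclude package $i$. Then $e_i\ge q_i\ge p_{Dr-i+1}$. Hence $\Phi$ is minimized at $g(r)$ or at $h(r)$.

Since $\Phi(i)=U(i)+c(r,i)$ for $i<r$, an optimal first edge from $r$ lies in $H$, and
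\[
U(r)=\mu_r+z_1+\dots+z_{Dr}.
\]
This also holds for $r=0$. Therefore
\[
U(j)-U(j-1)=\mu_j-\mu_{j-1}+z_{Dj-D+1}+\dots+z_{Dj}.
\]
Here $0\le\mu_j-\mu_{j-1}\le y_{Dj+2}-y_{Dj-D+2}$. So the difference is at least $q_j$ and at most $y_{Dj-D+3}+\dots+y_{Dj+2}\le q_{j+1}$.
\end{proof}

For $\lambda=0$ the same induction has $e=q$ and $z=y$. Thus $\bar F(j)=q_1+\dots+q_j$ satisfies
\begin{equation}\label{F0}
F^G_0(j)=F^H_0(j)=\bar F(j)=\bar F(h(j))+c(j,h(j)),\qquad j\ge1,
\end{equation}
and Lemma~\ref{Lmon} gives
\begin{equation}\label{inc}
q_j\le F^G_\lambda(j)-F^G_\lambda(j-1)\le q_j+\lambda .
\end{equation}
The cap has no effect above the vertex
\[
a(\lambda)=\max\{j\le m:\tau_j\le\lambda\}.
\]
Above this vertex, $G$ and $H$ use nearly the same number of edges. The argument is similar to the boundary estimate of \cite[Lemma 4.6]{CL}.

\begin{lemma}\label{Ltop}
For generic $\lambda$ and $a=a(\lambda)$, the numbers $K^G_\lambda(m)-K^G_\lambda(a)$ and $K^H_\lambda(m)-K^H_\lambda(a)$ differ by at most $3$.
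\end{lemma}

\begin{proof}
We may assume $a<m$. Let $Q$ be a path in $H$ attaining $U(m)$, and let it have $r_Q$ vertices above $a$. For $\Gamma\in\{G,H\}$, let $P$ be $\lambda$-optimal from $m$ to $0$ in $\Gamma$, with $r_P$ vertices above $a$. Note that $Q$ is optimal in $\Gamma$ for the charges $\mu$.

Suppose that one of these two paths, $X$, has $r$ vertices above $a$ and the other, $Y$, has at least $r+2$. Then $X_0\ge Y_1$ and $X_r\le a<Y_{r+1}$. Lemma~\ref{Lex} with $d=1$ exchanges two initial segments lying above $a$, where $\mu_j=\lambda$. Let $P'$ be the new path that ends like $P$, and let $Q'$ be the other. The $\lambda$-cost of $P'$ plus the charged cost of $Q'$ is at most the corresponding sum for $P$ and $Q$. So $P'$ is $\lambda$-optimal. But $|P'|=|P|\pm1$, contrary to genericity.

Hence $|r_P-r_Q|\le1$. Since $P_{r_P}\le a<P_{r_P-1}$, Lemma~\ref{Lmon} gives $K^\Gamma_\lambda(m)-K^\Gamma_\lambda(a)\in\{r_P-1,r_P\}$. Both numbers in the statement therefore lie in $[r_Q-2,r_Q+1]$.
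\end{proof}

Below $a(\lambda)$ the merging rule takes over. Let
\[
W(t)=\sum_{i\le n}(t-p_i)^+=\max_{0\le s\le n}\big(ts-S(s)\big).
\]
For $\lambda=\alpha/(1-\alpha)>0$, the optimal real-valued weights of \cite{CCR} are $(1-\alpha)\max(p_i,t)$, where $W(t)=\lambda$. We need the number of $d\ge1$ for which $\lambda D^{-d}$ exceeds this merging level $t$. The condition $W(\lambda D^{-d})>\lambda$ holds exactly when $D^d<n$ and $\lambda>\beta_d$, where
\[
\beta_d=D^d\min_{D^d<s\le n}\frac{S(s)}{s-D^d}.
\]
Accordingly, put $b(\lambda)=\#\{d\ge1:D^d<n,\ \beta_d\le\lambda\}$.

The ratio $S(s)/(s-D^d)$ decreases until the first $s$ at which it is at most $p_{s+1}$, and this inequality then persists. So each $\beta_d$ is found by binary search, and all of them in $O(\log^2n)$ time. Finally, let $\rho(j)$ be the number of edges of the path $j,g(j),g(g(j)),\dots,0$.

\begin{lemma}\label{Lbot}
Let $0<\lambda<n$ differ from all $\beta_d$, and put $a=a(\lambda)$ and $b=b(\lambda)$. Then
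\[
K^H_\lambda(a)=\rho(a)\qquad\text{and}\qquad b-2\le K^G_\lambda(a)\le b+9 .
\]
\end{lemma}

\begin{proof}
\emph{The graph $H$.} Since $g$ is nondecreasing, no path from $a$ to $0$ in $H$ has fewer than $\rho(a)$ edges. If $g(j)<h(j)$, then item $Dj+1$ is leaf $Dj-h(j)+1$, and \eqref{F0} gives
\[
c(j,g(j))+\bar F(g(j))-\bar F(j)=y_{Dj+1}-q_{h(j)}\le\tau_j-\tau_{g(j)} .
\]
The inequality uses $q_{h(j)}\ge y_{Dh(j)}\ge y_{Dg(j)+2}$. If $g(j)=h(j)$, the left side is zero and the bound still holds. So the path from $a$ that follows $g$ costs at most $\bar F(a)+\tau_a\le\bar F(a)+\lambda$. Every path from $a$ to $0$ costs at least $\bar F(a)$, so a path with more edges cannot have smaller $\lambda$-cost.

\emph{A comparison for $G$.} From now on we omit the superscript $G$. For $\theta\in\{\lambda,3\lambda\}$, put
\[
\omega_d=W(\theta D^{-d}),\qquad \Psi(k)=\lambda k-\sum_{d=1}^k\omega_d .
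\]
Let $j^*$ minimize $F_\lambda(j)-\theta j$ over $0\le j\le m$, and let $k^*=K_\lambda(j^*)$. We claim that
\begin{equation}\label{psi}
\Psi(k^*)\le F_\lambda(j^*)-\theta j^*\le\Psi(k)+\theta\qquad\text{for all }k\ge0 .
\end{equation}
For $0\le t\le2n$ and every $s$ we have $S(s)\ge ts-W(t)$. Apply this to the $d$th edge of a path attaining $K_\lambda(j^*)$, with $t=\theta D^{-d}$. Summing and using \eqref{tel} gives the first inequality.

For the second, let $n_d=\#\{i\le n:p_i\le\theta D^{-d}\}$. Set $v_k=0$ and $v_{d-1}=\lfloor(v_d+n_d)/D\rfloor$. Since $n\ge n_1\ge n_2\ge\cdots$ and $m+n=Dm+1$, induction gives $m\ge v_0\ge\dots\ge v_k$. Also $s_d=Dv_{d-1}-v_d$ is nonnegative and satisfies $n_d-D<s_d\le n_d$. Hence
\[
S(s_d)\le\theta D^{-d}s_d-\omega_d+(D-1)\theta D^{-d}.
\]
By \eqref{tel}, $\sum_dS(s_d)+\lambda k-\theta v_0\le\Psi(k)+\theta$. Deleting repeated vertices turns the sequence into a path and does not increase its $\lambda$-cost. This proves \eqref{psi}.

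We use below that $W(t/D)\le W(t)/2$, and that for $d\ge1$ we have $W(\lambda D^{-d})>\lambda$ exactly when $d\le b$.

\emph{Lower bound.} Take $\theta=\lambda$. If $k^*\le b-2$, then
\[
\Psi(k^*)-\Psi(b)=\sum_{d=k^*+1}^b(\omega_d-\lambda)\ge\omega_{b-1}-\lambda>\lambda,
\]
contrary to \eqref{psi}. So $k^*\ge b-1$. If $j^*\ge a+2$, then the choice of $j^*$ and \eqref{inc} give
\[
\lambda\ge q_{j^*}\ge y_{D(a+2)}\ge\tau_{a+1}>\lambda,
\]
which is impossible. So $j^*\le a+1$, and Lemma~\ref{Lmon} gives $K_\lambda(a)\ge k^*-1\ge b-2$.

\emph{Upper bound.} Take $\theta=3\lambda\le D^2\lambda$. Then $\omega_{b+3+i}\le2^{-i}\lambda$ for $i\ge0$. So $\Psi(k)-\Psi(b+3)\ge\lambda(k-b-4)$ for $k\ge b+3$, and \eqref{psi} gives $k^*\le b+7$.

By \eqref{inc}, $F_\lambda(i)-\bar F(i)$ is nondecreasing in $i$. By \eqref{F0}, $h(j)$ minimizes $\bar F(i)+c(j,i)$. Hence $\pi_\lambda(j)\le h(j)$ and $K_\lambda(j)\le1+K_\lambda(h(j))$. With $a'=h(a)$ and $a''=h(a')$, this gives $K_\lambda(a)\le2+K_\lambda(a'')$. It remains to show $a''\le j^*$.

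Suppose that $a''>j^*$. Then $a'\ge2$, so $q_{a'}\ge y_{Da'}+y_2$. Therefore
\[
q_{a''}\le y_{Da'}\le q_{a'}-y_2\le y_{Da}-y_2\le\tau_a\le\lambda .
\]
The choice of $j^*$ and \eqref{inc} now give $3\lambda\le F_\lambda(j^*+1)-F_\lambda(j^*)\le q_{a''}+\lambda\le2\lambda$, a contradiction.
\end{proof}

The two parts combine into an estimate that makes no reference to the dense graph $G$.

\begin{theorem}\label{T1}
Define $\widehat K(\lambda)=K^H_\lambda(m)-\rho(a(\lambda))+b(\lambda)$. Then
\[
\big|K^G_\lambda(m)-\widehat K(\lambda)\big|\le12\qquad\text{for all }0\le\lambda<n .
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{Ltop} and~\ref{Lbot} give the bound for all but finitely many $\lambda\in[0,n)$. Every term is a right-continuous step function of $\lambda$, so the bound holds at the remaining prices too.
\end{proof}

\section{Switching Prices and Contraction Rule}\label{S3}
This section shows how to search over prices in $H$ in expected linear time. Call $j$ a \emph{fork} if $g(j)<h(j)$. Its \emph{long} edge goes to $g(j)$ and its \emph{short} edge to $h(j)$. The long edge begins a $\lambda$-optimal path to $0$ in $H$ exactly when
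\[
F^H_\lambda(h(j))-F^H_\lambda(h(j)-1)\ge c(j,g(j))-c(j,h(j)).
\]
By Lemma~\ref{Lmon}, this holds exactly when $\lambda\ge\lambda_j$, for some \emph{switching price} $\lambda_j\in[0,\infty]$.

Let $J=(x_0,x_1)$ with $0\le x_0<x_1\le n$. A fork is \emph{active} if $\lambda_j\in J$. Obtain $H_J$ from $H$ by deleting the short edge of each fork with $\lambda_j\le x_0$ and the long edge of each fork with $\lambda_j\ge x_1$.

The successors of $j$ in $H_J$ range from $\pi^H_x(j)$, for $x$ just below $x_1$, to $\pi^H_{x_0}(j)$. So $H_J$ is a band, by Lemma~\ref{Lmon}. For $\lambda\in[x_0,x_1)$ it contains every edge $j\to\pi^H_\lambda(j)$. On this range it therefore has the same $F_\lambda$, and the same right derivative $K_\lambda$, as $H$.

We store $H_J$ in contracted form. The \emph{nodes} are $0$, $m$ and the active forks, kept in sorted order. Every other vertex has a single successor. Each edge leaving a node is followed up to the next node, and this stretch is stored as one \emph{arc}, with its cost and its number of edges. With $A$ active forks, there are at most $2A+1$ arcs.

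Fix an active fork $v$. For $u<v$ reachable from $v$, let $E_u(\lambda)$ be the least $\lambda$-cost from $v$ to $u$ in $H_J$. A \emph{piece} of $E_u$ is a maximal nondegenerate subinterval of $[x_0,x_1]$ on which $E_u$ is linear. A piece of slope $k$ is \emph{long} if some cheapest $k$-edge path from $v$ to $u$ in $H_J$ begins with the long edge. Otherwise it is \emph{short}. Although $\lambda_v$ is defined by paths to $0$, every piece of every $E_u$ bounds it.

\begin{lemma}\label{Lpiece}
Let $[x',x'']$ be a piece of $E_u$. If it is long, then $\lambda_v\le x''$. If it is short, then $\lambda_v\ge x'$.
\end{lemma}

\begin{proof}
All paths are in $H_J$ and start at $v$. Let $k$ be the slope of the piece.

Suppose that the piece is long and $\lambda_v>x''$. Choose a generic $\lambda\in(x'',\lambda_v)$. Let $P$ be a cheapest $k$-edge path to $u$ that begins with the long edge, and let $R$ be $\lambda$-optimal to $0$. Then $R_1>P_1$. If $R_t\le P_t$ for some $t>1$, Lemma~\ref{Lex} with $d=0$ and $s=1$ gives a $\lambda$-optimal path to $0$ that begins with the long edge. This contradicts $\lambda<\lambda_v$. Hence $|R|>k$ and $R_k>u$.

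By concavity of $E_u$, a $\lambda$-optimal path $P'$ to $u$ has $r<k$ edges. So $P'_0\ge R_1$ and $P'_r=u<R_{r+1}$. Lemma~\ref{Lex} with $d=1$ gives a $\lambda$-optimal path to $0$ with $|R|-1$ edges, contrary to genericity.

Suppose now that the piece is short and $\lambda_v<x'$. Choose a generic $\lambda\in(\lambda_v,x')$. Let $P$ be a cheapest $k$-edge path to $u$, and let $R$ be a $\lambda$-optimal path to $0$ that begins with the long edge. Then $P_1>R_1$. If $P_t\le R_t$ for some $t>1$, Lemma~\ref{Lex} with $d=0$ and $s=1$ gives a cheapest $k$-edge path to $u$ that begins with the long edge, which is excluded. So $R_r\le u$ for $r=\min(k,|R|)$: either $r=k$ and $R_k<P_k$, or $R_r=0$.

A $\lambda$-optimal path $P'$ to $u$ has more than $k$ edges. So $R_0\ge P'_1$ and $R_r\le P'_{r+1}$. Lemma~\ref{Lex} with $d=1$ gives a $\lambda$-optimal path to $0$ with $|R|+1$ edges, again contrary to genericity.
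\end{proof}

\begin{lemma}\label{Lswitch}
Given the contracted form of $H_J$ with $A$ active forks, the switching price of any one active fork $v$ can be computed deterministically in $O(A)$ time.
\end{lemma}

\begin{proof}
Process the nodes $u<v$ reachable from $v$ in decreasing order. Maintain a nondegenerate closed interval $Z$ containing $\lambda_v$, initially $[x_0,x_1]$. After $u$ is processed, $E_u$ has at most two pieces on $Z$. Their lines are stored with the labels long or short.

Consider the next node $u$. An arc into $u$ from a processed node supplies at most two lines, obtained by adding the arc's $\lambda$-cost to the stored lines and keeping their labels. An arc from $v$ supplies one line, labelled by its first edge. Let there be $\ell$ lines in all. On $Z$, their lower envelope is $E_u$. Prefixes of optimal paths are optimal, so a piece on $Z$ is long exactly when some line coinciding with it is labelled long.

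We shrink $Z$ in $O(\ell)$ time by the pairing method of Megiddo \cite{Meg83}. Maintain a nondegenerate interval $[z_0,z_1]\subseteq Z$, initially $Z$, such that:
\begin{itemize}
\item $z_0=\min Z$, or the piece immediately to the right of $z_0$ is short;
\item $z_1=\max Z$, or the piece immediately to the right of $z_1$ is long.
\end{itemize}
In each round, pair up the remaining lines. If some pairs cross in $(z_0,z_1)$, find the median crossing point $x$ in linear time \cite{BFPRT}. Scan the lines to find the label of the piece immediately to the right of $x$. Set $z_0=x$ if it is short, and $z_1=x$ if it is long.

At least half of the pairs now have no crossing in $(z_0,z_1)$. Discard the upper line of each such pair. Of two identical lines keep one, labelled long if either was. The envelope and its labels on $(z_0,z_1)$ are unchanged. Each round removes a constant fraction of the lines, so one line is left after $O(\ell)$ work.

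At that point $[z_0,z_1]$ lies in a single piece $\Pi$. Let $\Pi'$ be the piece immediately to the right of $z_1$, or $\Pi'=\Pi$ if $z_1=\max Z$. Then $\Pi'$ is $\Pi$ or the piece following it. By the two invariants and Lemma~\ref{Lpiece}, $\lambda_v\in Z\cap(\Pi\cup\Pi')$. This interval is the new $Z$. Its ends and its labelled lines are found by scanning the original $\ell$ lines.

Each arc supplies at most two lines, so the total time is $O(A)$. The last node is $u=0$. For $\lambda$ interior to a piece of $E_0$, the piece is long exactly when $\lambda\ge\lambda_v$. Hence $\lambda_v$ is the left end, within $Z$, of the first long piece. If there is no long piece, it is $\max Z$.
\end{proof}

Switching prices can now serve as pivots. The next theorem combines parametric search \cite{Meg79} with the random pivots of Hoare's selection algorithm \cite{Hoa}.

\begin{theorem}\label{T2}
Let $T(\lambda)$, $0\le\lambda<n$, be a test that can be evaluated in $O(\log n)$ time from $\lambda$, $F^H_\lambda(m)$ and $K^H_\lambda(m)$. It need not be monotone. Suppose that $T(0)$ is false, and let a constant number of sorted lists of $O(n)$ numbers be given. In $O(n)$ expected time and $O(n)$ space one can find $0\le x_0<x_1\le n$ such that:\\
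1. $T(x_0)$ is false, and either $x_1=n$ or $T(x_1)$ is true;\\
2. $K^H_\lambda(m)$ is constant on $[x_0,x_1)$, and no list has an entry in $(x_0,x_1)$.
\end{theorem}

\begin{proof}
For $x\in J$, one pass over the nodes in increasing order computes $F^H_x$ and $K^H_x$ at all nodes. Comparing the two arcs at an active fork $j$ decides whether $\lambda_j\le x$. A second pass at $x-\varepsilon$ decides whether $\lambda_j<x$. Here $\varepsilon>0$ is infinitesimal, which means that ties in $x$-cost are resolved in favour of more edges.

Start with $J=(0,n)$. The same passes over $H$, at $0$ and at $n-\varepsilon$, give $H_J$ in $O(m)$ time. While there are $A>0$ active forks, choose one of them, $v$, uniformly at random. Compute $x=\lambda_v$ by Lemma~\ref{Lswitch} and make the two passes. Set $x_1=x$ if $T(x)$ is true, and $x_0=x$ otherwise.

Each fork that becomes inactive keeps one arc. A further increasing pass records, for each discarded node, the next surviving node and the cost and number of edges on the way to it. This gives the new contracted graph. The round takes $O(A+\log n)$ time.

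If $\lambda_v$ has rank $i$ among the active switching prices, at most $\max(i-1,A-i)$ forks stay active. The mean of this bound is at most $3A/4$. After $t$ rounds, the expected number of active forks is thus at most $(3/4)^tm$. So the expected number of rounds is $O(\log n)$, and the expected time is $O(m+\log^2n)$.

When no fork is active, $H_J$ has a single path from $m$ to $0$. Then $K^H_\lambda(m)$ is constant on $[x_0,x_1)$ and each test takes $O(\log n)$ time. Treat the lists in turn. Repeatedly test the middle entry among those lying in $(x_0,x_1)$, and update $x_0$ or $x_1$ as before. This takes $O(\log^2n)$ more time.
\end{proof}

\section{Optimal Integer Code Lengths}\label{S4}
We now return to $G$ and obtain exact solutions of both problems. The values $a(\lambda)$ and $b(\lambda)$ are found in $O(\log n)$ time, so the tests of Theorem~\ref{T2} may use $\widehat K(\lambda)$.

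\begin{theorem}\label{T3}
For every $D\ge2$ and all sorted real probabilities, Problem~\ref{P1} is solved exactly by a randomized real-RAM algorithm in $O(n)$ expected time and $O(n)$ space. In particular, these bounds hold for length-limited Huffman coding with any limit $L\ge L_0$.
\end{theorem}

\begin{proof}
For $L_0\le k<m$ let $\sigma_k=\varphi(k+1)-\varphi(k)$, with $\sigma_k=+\infty$ if $\varphi(k+1)=+\infty$. This sequence is nonnegative and nondecreasing. Put
\[
\kappa(\lambda)=L_0+\#\{k:\sigma_k\le\lambda\},
\]
and let $T(\lambda)$ be the test $\widehat K(\lambda)\le\kappa(\lambda)$. If $T(0)$ is true, set $x=0$. Otherwise apply Theorem~\ref{T2} with the lists $(\tau_j)$, $(\beta_d)$ and $(\sigma_k)$, and set $x=x_1$. In that case $T$ is false on all of $[x_0,x)$.

Let $I=I(x)$, and let $I'$ be the interval of minimizers of $\varphi(k)-xk$ on $L_0\le k\le m$. We claim that
\begin{equation}\label{near}
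\min I\le\max I'+12,\qquad \min I'\le\max I+12 .
\end{equation}

For the first inequality, note that $\min I=K^G_x(m)$ and $\max I'=\kappa(x)$. If $x<n$, then $T(x)$ is true and Theorem~\ref{T1} applies. If $x=n$, then $f(L_0)<n$ and $f\ge0$ give $\min I\le L_0$.

For the second, suppose first that $x>0$. For $\lambda$ just below $x$, we have $K^G_\lambda(m)=\max I$ and $\kappa(\lambda)=\min I'$. Since $T(\lambda)$ is false, Theorem~\ref{T1} applies again. If $x=0$, then $\min I'=L_0\le\min I$ by Lemma~\ref{Lcode}.

By \eqref{near}, there are $k_1\in I$ and $k_2\in I'$ with $|k_1-k_2|\le12$. Put $\varphi(k)=+\infty$ for $k<L_0$. On $[1,m]$, the function $f+\varphi$ is the sum of the convex functions $f(k)+xk$ and $\varphi(k)-xk$, which are minimized at $k_1$ and $k_2$. It therefore has a minimizer $k^\dagger$ between $k_1$ and $k_2$. Starting from $k_1$, Lemma~\ref{Lknown} gives cheapest paths for all of these at most $13$ values in $O(n)$ time, and so finds $k^\dagger$.

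Since $\varphi(k^\dagger)\ge\varphi(L_0)$, we have $f(k^\dagger)\le f(L_0)<2n$. Part 1 of Lemma~\ref{Lcode} gives a code with pay-off at most $\varphi(k^\dagger)+f(k^\dagger)$. By part 2, no code has a smaller pay-off.
\end{proof}

\begin{theorem}\label{T4}
For every $D\ge2$ and all sorted real probabilities, Problem~\ref{P2} is solved exactly by a randomized real-RAM algorithm in $O(n)$ expected time and $O(n)$ space.
\end{theorem}

\begin{proof}
If $B<\bar F(m)$, no code meets the budget. If $B\ge L_0$, a fixed-length code is optimal. Otherwise, by Lemma~\ref{Lcode}, it suffices to find the least $k$ with $f(k)\le B$, and a cheapest $k$-edge path.

Put $C(\lambda)=f(K^G_\lambda(m))=F^G_\lambda(m)-\lambda K^G_\lambda(m)$ and
\[
\widehat C(\lambda)=F^H_\lambda(m)+\int_0^\lambda\big(b(t)-\rho(a(t))\big)\,dt-\lambda\widehat K(\lambda).
\]
After $O(n)$ preprocessing, the integral takes $O(\log n)$ time to evaluate. For $\Gamma\in\{G,H\}$ we have $F^\Gamma_\lambda(m)=\bar F(m)+\int_0^\lambda K^\Gamma_t(m)\,dt$. Theorem~\ref{T1} therefore gives
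\[
|C(\lambda)-\widehat C(\lambda)|\le24\lambda,\qquad0\le\lambda<n .
\]

Apply Theorem~\ref{T2} to the test $\widehat C(\lambda)+24\lambda>B$, which is false at $0$, with the lists $(\tau_j)$ and $(\beta_d)$. On $[x_0,x_1)$ the function $\widehat K$ is constant, and hence so is $\widehat C$. Set
\[
x=\min\big\{x_1,\ (B-\widehat C(x_0))/24\big\}\ge x_0,\qquad I=I(x).
\]

First, $f(\max I)\le B$. If $x<x_1$, then $f(\max I)\le C(x)\le\widehat C(x)+24x=B$. If $x=x_1$, then $f(\max I)=C(\lambda)\le B$ for $\lambda$ just below $x$.

Second, $f(k)>B$ for $1\le k\le\min I-48$. If $x=n$, this follows from $\min I\le L_0$. If $x<n$, then $\widehat C(x)+24x\ge B$, so $f(\min I)=C(x)\ge B-48x$. Since $k\notin I$, we get $f(k)>f(\min I)+48x\ge B$.

The required $k$ thus lies in $(\min I-48,\max I]$. If $f(\min I)>B$, it lies in $I$, where $f$ is linear with slope $-x$, and part 2 of Lemma~\ref{Lknown} supplies the path. Otherwise at most $48$ applications of part 3 find it.
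\end{proof}

\begin{remark}
The real-valued solution of \cite{CCR} changes form at values of $\alpha$ that are computed one after another. For integer lengths, let $C_L$ be the least average length under the limit $L\ge L_0$, and put $\delta=C_L-C_{L+1}$. The limits $L$ and $L+1$ give equal values of $\alpha L+(1-\alpha)C_L$ at $\alpha=\delta/(1+\delta)$. For sorted probabilities, Theorem~\ref{T3} finds any one of these transition points in $O(n)$ expected time, without computing the others.
\end{remark}

\subsection{An Algorithm for Computing the Optimal Lengths}
The steps for Problem~\ref{P1} are as follows.
\begin{enumerate}
\item Pad the source and run Huffman's algorithm. Compute $S$, $g$, $h$, $\rho$ and the lists $(\tau_j)$, $(\beta_d)$, $(\sigma_k)$.
\item If $\widehat K(0)\le\kappa(0)$, set $x=0$ and go to step 5. Otherwise set $J=(0,n)$ and contract $H_J$.
\item While a fork is active, choose one at random and compute its switching price $x$. Make $x$ the right end of $J$ if $\widehat K(x)\le\kappa(x)$, and the left end otherwise. Contract again.
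\item Narrow $J$ by binary search in the three lists. Let $x$ be its right end.
\item Find a closest pair $k_1\in I(x)$, $k_2\in I'$. Compute a cheapest $k$-edge path in $G$ for each $k$ between them.
\item Take the path $v_0,\dots,v_k$ that minimizes $f(k)+\varphi(k)$. Return $l_i=\#\{d:Dv_{d-1}-v_d\ge i\}$, omitting the padding symbols.
\end{enumerate}

\subsection{Illustrative Example}
Let $D=2$ and $\mathbf p=(1,2,4,6,9,18)/40$, so that $m=5$. Weights and prices are written in units of $1/40$. With packages underlined, Huffman's list begins
\[
1,\ 2,\ \underline3,\ 4,\ 6,\ \underline7,\ 9,\ \underline{13},\ 18,\ \underline{22},\ \underline{40}.
\]
For $j=1,\dots,5$ this gives $h=(0,1,2,3,4)$ and $g=(0,0,1,2,4)$. The forks are $2$, $3$ and $4$, with switching prices $3$, $2$ and $6$, and
\[
F^H_\lambda(5)=\min\{85+5\lambda,\ 87+4\lambda,\ 93+3\lambda\}.
\]
Here the three paths are also cheapest in $G$. They give the optimal integer codes for the pay-off of \cite{CCR}:
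\[
\begin{array}{c|c|c}
\alpha&\text{path}&\mathbf l\\\hline
{[0,\,1/21]}&5,4,3,2,1,0&(5,5,4,3,2,1)\\
{[1/21,\,3/23]}&5,4,3,1,0&(4,4,3,3,3,1)\\
{[3/23,\,1]}&5,4,2,0&(3,3,3,3,2,2)
\end{array}
\]
In general the return to $G$ is necessary. For the source $(1,2,4,8)/15$ used in \cite{CCR}, the graph $H$ is a single path with three edges, although the limit $L=2$ is feasible.

\section{Conclusion and Future Directions}
For sorted real probabilities and unit-cost arithmetic, optimal integer codes can be found in expected linear time under any nondecreasing convex penalty on the maximum length. The same holds for the least maximum length under a budget on the average length. Randomness enters only through the choice of a fork in Theorem~\ref{T2}. A deterministic linear bound for arbitrary real probabilities is not proved here. It would follow from a method that finds an approximate median of the $A$ active switching prices in $O(A)$ time. The redundancy and exponential pay-offs of \cite{CCR} are not covered by these results.

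\end{document}
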